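# Gradient Learners with Diverse Learning Rates Reach Equilibrium in Games Where Identical Learners Cycle

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Selfish learners often chase one another indefinitely, even in games with a single Nash equilibrium. Wolfe & Plotkin recently found, by simulation, that variation in learning rates can change the fate of gradient learners in the iterated prisoner's dilemma. Here we study the effect of such variation in arbitrary population games. Agents use projected gradient ascent, each at a fixed rate of its own. We prove that when rates are spread over many scales, simultaneous learning becomes a sequential game: agents behave as though they moved in a queue, from slowest to fastest, each best-responding to a correct forecast of the final outcome. We then solve this game in a broad class of cases. If equilibrium remains unique whenever part of the population is committed to fixed behavior, aggregate play approaches equilibrium from every initial condition and stays near it forever. No potential function or monotonicity is required. Diverse learners also spend almost all their time near equilibrium in zero-sum games and in three classical examples of non-convergence: Shapley's game, Jordan's game, and every rock–paper–scissors game. The errors vanish as the spread of rates grows.

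## I. Introduction

An equilibrium predicts behavior only if the players can find it, and simple adaptive players often cannot. In Shapley's two-player game [1], Jordan's three-player game [2], and rock–paper–scissors with costly losses [3], the equilibrium is unique, yet standard learning rules are drawn to a cycle around it. Such cycles recur across different learning rules [3,4]. Hart & Mas-Colell [5] showed that no uncoupled dynamics on the players' mixed strategies makes equilibrium stable in all games near Jordan's. Convergence theorems for gradient ascent therefore usually assume much more than uniqueness, such as a potential function or strictly monotone payoffs. The same is true of best-response dynamics [6].

Most remedies change the learner. Agents who forecast their payoffs can make an equilibrium locally stable [7,8], and agents who search at random until they are satisfied eventually find one [9]. The closest precedent for our work is due to Leslie & Collins [10]. They assigned each player of a game a different, decreasing learning rate, and proved convergence to a smoothed equilibrium in several games, including those of Shapley and Jordan. That approach requires the roles in a game to be ranked by speed, so it has no counterpart for a single population.

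Another possibility is to keep the learning rule and vary the individuals who use it. Some kinds of variation average out: populations with diverse beliefs or preferences can behave like a single representative learner [11,12]. Wolfe & Plotkin [13] found that variation in learning rates does not average out. In their simulations of the iterated prisoner's dilemma, it led gradient learners to cooperate where they would otherwise defect. They suggested that the distribution of rates might govern collective outcomes in many other games.

We take up this suggestion, using their update rule in general population games. We identify what a population does when its rates are widely spread, and we use this description to prove global convergence where identical learners fail. Our first estimate adapts the multi-scale argument of Peng & Rubinstein [14] and Dagan et al. [15], who combined learners running on separate time scales to obtain *correlated* equilibria. Correlated equilibrium still permits cycling, as Shapley's game shows. To reach Nash equilibrium we use an additional fact: a fast learner responds to everything that slower learners do.

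## II. Model

### A. Population games

There are $K\ge1$ populations, each with its own finite set of actions. Let $X$ be the product of their simplices of mixed strategies. A state $y\in X$ gives the frequency $y_a$ of each action $a$ in its population. A game is a continuous map $v$ that assigns a payoff $v_a(y)$ to each action. Random matching in any finite game is a special case.

An action is a *best response* at $y$ if no action of the same population pays more. A state is a Nash equilibrium if it uses only best responses. We write $|\cdot|$ for the Euclidean norm.

### B. Gradient ascent with variable learning rates

Each population has $N$ agents. Agent $i$ of every population has learning rate $\eta_i$, where $0<\eta_1\le\dots\le\eta_N\le1$. We collect the mixed strategies of the agents numbered $i$ into a vector $x_i^t\in X$. As in [13], all agents simultaneously take a projected gradient step against the current population:

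$$
x_i^{t+1}=\operatorname{Proj}_X\big(x_i^t+\eta_i\,v(y^t)\big),\qquad y^t=\frac1N\sum_i x_i^t. \tag{1}
$$

Initial strategies are arbitrary.

We measure the concentration of learning rates by the largest share of agents in one octave,

$$
\chi=\max_{j\ge0}\ \frac1N\,\#\{i:\ 2^{-j-1}<\eta_i\le2^{-j}\}.
$$

Identical rates give $\chi=1$, and rates spread evenly over $n$ octaves give $\chi=1/n$. Our only further assumption on the rates is that $\chi$ is small.

### C. The queue game

Line up the agents from slowest to fastest, and record their cumulative play:

$$
\ell^t(s)=\int_0^s x^t_{\lceil Nu\rceil}\,du,\qquad 0\le s\le1.
$$

Thus $\ell^t(1)=y^t$. Let $\mathcal P$ be the set of Lipschitz paths with $\ell(0)=0$ and $\dot\ell(s)\in X$ almost everywhere. It is compact in the uniform norm. We write $\ell|_s$ for the path stopped at $s$.

Now imagine that the agents move once each, in this order, and observe all earlier moves. A random path $\ell\in\mathcal P$ is a **queue equilibrium** if, almost surely and for almost every $s$, the strategy $\dot\ell(s)$ uses only actions that maximize

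$$
\mathbb E\big[\,v_a(\ell(1))\ \big|\ \ell|_s\,\big]
$$

within their population. A deterministic queue equilibrium ends at a Nash equilibrium. A random one need not, since early movers may regret their choices.

## III. Results

### A. Diverse learners behave as a queue

**Theorem 1.** *Fix any game, and take any sequence of populations with $\chi\to0$. In each population, draw $t$ uniformly from any $T\ge1/\eta_1$ consecutive steps. Then every weak limit of the law of $\ell^t$ is the law of a queue equilibrium.*

The proof is in Sec. S1 of the Supplemental Material. An agent with rate $\eta$ barely moves over periods much shorter than $1/\eta$, and it has little regret over much longer periods. It therefore best-responds to its recent average payoffs, unless those payoffs fluctuate on its own time scale. Fluctuations on different scales are orthogonal, so only a few scales can carry large ones, and these scales contain few agents. Slower agents are nearly frozen while the average is taken, which turns the average into a conditional expectation.

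### B. Uniqueness under commitment implies convergence

Suppose a share $s$ of each population is committed to fixed behavior, with total play $c\in sX$. An *equilibrium given $c$* is a state $y\ge c$ at which every action with $y_a>c_a$ is a best response. One exists by Kakutani's theorem. We call a game **determinate** if this equilibrium is unique for every $c$, and we denote it by $Z(c)$. The map $Z$ has a closed graph, so it is continuous. The Nash equilibrium is $y^*=Z(0)$.

**Theorem 2.** *For every determinate game and every $\delta>0$ there is $\chi_0>0$ such that, for every population with $\chi\le\chi_0$ and all initial strategies,*

$$
|y^t-y^*|\le\delta\qquad\text{for all }t\ge1/\eta_1.
$$

*More generally, $|y^t-Z(c^t)|\le\delta$ for all $t\ge0$, where $c^t=\frac1N\sum_{i:\,\eta_it<1}x_i^0$.*

The proof is in Secs. S2 and S3. Its main step is a backward induction in the queue game, which needs care because the queue has no last mover. The second statement describes the transient: agents who have had time to learn are in equilibrium against those who have not. This is a population form of Harsanyi's tracing procedure [16].

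The following games are determinate (Sec. S5).

- **P-games.** For any two distinct states, some population has $\sum_a(y_a-y_a')\big(v_a(y)-v_a(y')\big)<0$, where the sum runs over its actions. This class contains all strictly monotone games. It also contains all smooth two-action games that satisfy the Gale–Nikaido uniqueness condition, namely that the negated Jacobian of the payoff differences has positive principal minors everywhere [17].
- **Affine games** for which $v+h$ has a unique Nash equilibrium for every constant vector $h$ of payoff bonuses.
- **The hypercycle with crowding**, $v_a=y_{a-1}-\varepsilon y_a$ for $a\in\mathbb Z_n$ and any $\varepsilon>0$.

For affine games the result is sharp. Every Nash equilibrium is a rest point of (1). Hence diverse learners approach an outcome independent of their starting point for every $h$ *if and only if* the equilibrium is unique for every $h$.

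### C. The classical cycling games

The best-known examples of cycling are not determinate, because commitments can create additional equilibria. Nevertheless their queue games can be solved.

**Theorem 3.** *Let $v$ be one of the following games.*

1. *Shapley's game: two populations play rock–paper–scissors, earning 1 for a win and 0 otherwise.*
2. *Jordan's game: three populations in a ring choose heads or tails, each earning 1 for mismatching its predecessor and 0 otherwise.*
3. *Any single-population rock–paper–scissors game, with arbitrary positive gains and losses.*
4. *Any affine game in which $\langle v(y),y\rangle$ is concave on $X$. This includes all two-player and polymatrix zero-sum games.*

*For every $\delta>0$ there is $\chi_0>0$ with the following property. If $\chi\le\chi_0$, then for all initial strategies and any $T\ge1/\eta_1$ consecutive steps, $y^t$ is within $\delta$ of a Nash equilibrium at all but $\delta T$ of those steps.*

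The proof is in Sec. S4. In the first three games, a departure from equilibrium requires someone in the queue to push the cumulative play past a threshold. The cyclic structure then makes later agents respond in a way that penalizes this move, so no one makes it.

### D. The role of the hypotheses

The contrast with identical learners can be made exact. Add a crowding cost $\varepsilon y_a$ to each action of Jordan's game, with $0\le\varepsilon<1/2$. Theorem 3 applies when $\varepsilon=0$, and Theorem 2 applies when $\varepsilon>0$.

**Proposition 4.** *In this game, let all agents share a rate $\eta\le1/2$, and let the agents of each population share an initial strategy. If one population initially favors heads and another favors tails, then $|y^t-y^*|>1/3$ for all large $t$.*

On the other hand, uniqueness of the Nash equilibrium alone is not enough for Theorem 2.

**Proposition 5.** *There is a three-action game with a unique Nash equilibrium $y^*$ in which, for any learning rates, every trajectory that never hits $y^*$ exactly has $|y^t-y^*|>1/10$ infinitely often.*

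Both propositions are proved in Sec. S5.

## IV. Discussion

Variation in learning rates makes myopic agents behave as if they could forecast one another. Fast learners complete their response to a slow learner before it has moved appreciably, so the payoffs it experiences already include that response. In determinate games and in the classical cycling games, this is enough to remove large oscillations. Nothing is added to the learning rule, and the rates need only be sufficiently spread.

These results are consistent with the impossibility theorem of [5]. The aggregate $y^t$ does not determine its own future, because it matters which agents hold which strategies. Convergence is also approximate, as it must be. While all agents are in the interior of $X$, the aggregate follows gradient ascent at the mean rate, so an unstable equilibrium remains unstable. The resulting oscillations drive the fastest agents to the boundary before they can involve much of the population.

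There are several limitations. A small value of $\chi$ requires rates that span at least $1/\chi$ octaves, so the waiting time $1/\eta_1$ is long. Our proofs use compactness and give no explicit value of $\chi_0$. We also assume that an agent's payoff is linear in its own strategy. This covers mixtures over any finite menu of repeated-game strategies, but not the reactive parameterization of [13]. Extending the queue description to such payoffs, and characterizing all games whose queue equilibria end at Nash equilibria, remain open.

# Supplemental Material

Constants $C$ depend only on the game. An action $a$ is *used* in an interval if $\ell_a$ increases there. For a payoff vector $V$, define

$$
g(V,x)=\max_{z\in X}\langle V,z-x\rangle.
$$

This gap is nonnegative and affine in $x$. It is at least $x_a(V_b-V_a)$ whenever $a$ and $b$ belong to the same population.

## S1. Proof of Theorem 1

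**Step 0: two properties of gradient ascent.** Projection is nonexpansive, so $|x_i^{t+1}-x_i^t|\le C\eta_i$. It also gives, for every $z\in X$,

$$
|x_i^{t+1}-z|^2\le|x_i^t-z|^2-2\eta_i\langle v(y^t),z-x_i^t\rangle+C\eta_i^2.
$$

Summing over any $n$ consecutive steps yields the standard regret bound [18],

$$
\frac1n\sum_t\langle v(y^t),z-x_i^t\rangle\le\frac{C}{\eta_in}+C\eta_i. \tag{S1}
$$

Summing over octaves also shows that, for any $r>0$,

$$
\frac1N\sum_{i:\,\eta_i\le r}\eta_i\le4\chi r. \tag{S2}
$$

**Step 1: most agents best-respond to short-run averages.** Let $t$ be uniform in a window of $2^m$ steps. For $0\le j\le m$, split the window into blocks of length $2^j$, and let $\bar v_j$ be the average payoff vector over the block containing $t$. Put $\bar v_j=\bar v_0=v(y^t)$ for $j<0$. These are conditional expectations on nested partitions, so their increments are orthogonal and

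$$
\sum_j\mathbb E|\bar v_j-\bar v_{j+1}|^2\le C.
$$

Let $H=\lceil\log_2(2/\chi)\rceil$, and define $j_i$ by $2^{-j_i-1}<\eta_i\le2^{-j_i}$. Call agent $i$ *active* if $j_i+H\le m$.

An active agent moves by at most $C2^{-H}$ on each block that defines $\bar v_{j_i-H}$. Therefore

$$
\mathbb E\langle\bar v_{j_i-H},x_i^t\rangle\ge\mathbb E\langle v(y^t),x_i^t\rangle-C2^{-H}.
$$

Applying (S1) to each block of length $2^{j_i+H}$ gives

$$
\mathbb E\max_z\langle\bar v_{j_i+H},z\rangle\le\mathbb E\langle v(y^t),x_i^t\rangle+C2^{-H}+C\eta_i.
$$

Together these imply

$$
\mathbb E\,g(\bar v_{j_i-H},x_i^t)\le C\big(2^{-H}+\eta_i+\mathbb E|\bar v_{j_i-H}-\bar v_{j_i+H}|\big).
$$

Each increment $\bar v_j-\bar v_{j+1}$ enters the last term for at most a share $2H\chi$ of the agents. By orthogonality, Cauchy–Schwarz and (S2),

$$
\frac1N\sum_{i\text{ active}}\mathbb E\,g(\bar v_{j_i-H},x_i^t)\le C\sqrt{\chi H}. \tag{S3}
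$$

**Step 2: conditioning on slower agents.** Fix actions $a,b$ of one population and a continuous function $h\ge0$ on $[0,1]\times\mathcal P$. The weight

$$
h_i^t=N\int_{(i-1)/N}^{i/N}h(s,\ell^t|_s)\,ds
$$

depends only on agents $1,\dots,i$. Each of them moves by at most $C2^{-H}$ on a block that defines $\bar v_{j_i-H}$. By uniform continuity, $h_i^tx^t_{i,a}$ varies by $o(1)$ on that block. Here $o(1)$ tends to zero with $\chi$, uniformly over agents, populations and windows. Hence, for active $i$,

$$
\mathbb E\big[h_i^tx_{i,a}^t\,(v_b-v_a)(y^t)\big]\le\|h\|_\infty\,\mathbb E\,g(\bar v_{j_i-H},x_i^t)+o(1).
$$

Let $s_m$ be the share of agents with $\eta_i2^m<1$. All other agents are active, except for a share of at most $H\chi$. Averaging over $i$ and using (S3),

$$
\mathbb E\Big[(v_a-v_b)(\ell^t(1))\int_{s_m}^1h(s,\ell^t|_s)\,d\ell_a^t(s)\Big]\ge-o(1). \tag{S4}
$$

By (S2), the restriction of $\ell^t$ to $[0,s_m]$ varies by at most $C\chi$ over the window.

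**Step 3: passing to the limit.** The expression inside (S4) is continuous in the path and in $s_m$, because uniform convergence in $\mathcal P$ implies weak convergence of derivatives. Take a subsequence along which $s_m\to s_0$ and the law of $\ell^t$ converges. The limiting path is deterministic on $[0,s_0]$, and

$$
\mathbb E\Big[(v_a-v_b)(\ell(1))\int_{s_0}^1h(s,\ell|_s)\,d\ell_a(s)\Big]\ge0. \tag{S5}
$$

The left side integrates $h$ against a finite signed measure. That measure is therefore nonnegative, and (S5) holds for every bounded Borel $h\ge0$.

The left derivative $\dot\ell(s)$ is a function of $\ell|_s$. Choose $h$ to be the indicator that $\mathbb E[(v_a-v_b)(\ell(1))\mid\ell|_s]<0$. Then (S5) shows that $a$ is almost never used where $b$ has a higher expected payoff. This is the queue equilibrium condition for $s>s_0$.

Finally, split a window of length $T\ge1/\eta_1$ according to the binary expansion of $T$. Pieces shorter than $\chi T$ have total length at most $2\chi T$. On every other piece, $s_m\le\chi(H+2)$. Averaging (S4) over the pieces gives (S5) with $s_0=0$. ∎

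## S2. Backward induction without a last mover

**Lemma S1.** *In a determinate game, suppose a random path is deterministic on $[0,s_0]$ and satisfies (S5). Then $\ell(1)=Z(\ell(s_0))$ almost surely.*

*Proof.* We may assume $s_0<1$. Let $\mathcal S\subset\mathcal P$ be the support of the law. For $\ell\in\mathcal S$, define

$$
U(\ell,s,\rho)=\Big\{\ell'\in\mathcal S:\ \max_{[0,s]}|\ell'-\ell|<\rho\Big\}.
$$

Let $\tau(\ell)$ be the smallest $s\ge s_0$ after which $\ell$ uses only best responses at $\ell(1)$. For $s\ge s_0$, determinacy gives

$$
Z(\ell(s))=\ell(1)\iff s\ge\tau(\ell). \tag{S6}
$$

We show that $\tau=s_0$ throughout $\mathcal S$.

**Step 1: dominated actions are not used.** Let $s>s_0$. Suppose $v_a\le v_b$ at the endpoint of every path in $U(\ell,s,\rho)$, with strict inequality at $\ell(1)$. We claim that $\ell$ does not use $a$ in some interval $(s-\theta,s)$.

Choose $\theta<s-s_0$ so small that $U'=U(\ell,s-\theta,\rho/2)$ is contained in $U(\ell,s,\rho)$. In (S5), let $h$ indicate that the position lies in $(s-\theta,s)$ and the path lies in $U'$. The integrand is then nonpositive on $\mathcal S$. If $\ell$ used $a$ in this interval, the integrand would be negative on a neighborhood of $\ell$, which has positive probability. This contradicts (S5).

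Taking $s=1$ and $\rho$ small shows that $\tau<1$ on $\mathcal S$.

**Step 2: regret requires the possibility of later regret.** Suppose $\tau=\tau(\ell)>s_0$. We claim there is $\theta>0$ such that, for every $\rho>0$, the set $U(\ell,\tau,\rho)$ contains a path $\ell'$ with $\tau(\ell')>\tau+\theta$.

Since $\tau<1$, each population has an action $b$ with $\ell_b(1)>\ell_b(\tau)$. By (S6) and continuity of $Z$, for small $\theta$ and $\rho$ every $\ell'\in U(\ell,\tau,\rho)$ satisfies

$$
Z_b(\ell'(\tau+\theta))>\ell'_b(\tau+\theta).
$$

Thus $b$ is a best response at $Z(\ell'(\tau+\theta))$. If all these paths had $\tau(\ell')\le\tau+\theta$, this state would be $\ell'(1)$. By Step 1, $\ell$ would then use only best responses at $\ell(1)$ just before $\tau$. This contradicts the minimality of $\tau$.

**Step 3: regret cannot be postponed indefinitely.** We use a near-maximization argument in the style of [19]. Suppose $\tau(\ell^{(1)})>s_0$ for some path. Given $\ell^{(n)}$, write $\tau_n=\tau(\ell^{(n)})$ and choose $r_n>s_0$ with $\tau_n-1/n<r_n<\tau_n$. By (S6),

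$$
Z(\ell^{(n)}(r_n))\ne Z(\ell^{(n)}(\tau_n)).
$$

Choose $U_n=U(\ell^{(n)},\tau_n,\rho_n)$ small enough that the same inequality holds for all its paths. Then $\tau>r_n$ on $U_n$. For $n>1$, also require $\overline{U_n}\subset U_{n-1}$. By Step 2, we can pick $\ell^{(n+1)}\in U_n$ with

$$
\tau_{n+1}>\tau_n,\qquad \tau_{n+1}>\sup_{U_n}\tau-1/n.
$$

The first inequality allows the next set to be nested as required.

By compactness, some path $\ell$ lies in every $U_n$. The bounds above give

$$
\tau(\ell)=\lim_n\tau_n=\lim_n\sup_{U_n}\tau.
$$

But $\tau(\ell)\ge\tau_n$, so each $U_n$ contains a set $U(\ell,\tau(\ell),\rho)$. Step 2 then gives $\sup_{U_n}\tau>\tau(\ell)+\theta$ for a fixed $\theta>0$, a contradiction. ∎

## S3. Proof of Theorem 2

Lemma S1 controls averages over windows. To control a single time, we apply it on all scales at once.

Suppose the theorem fails. Then there are populations with $\chi\to0$ and times $t$ with $|y^t-Z(c^t)|>\delta$. Pass to a subsequence along which $\ell^t\to\ell$ and the share of agents with $\eta_it<1$ tends to $s_0$. By (S2), the total play of those agents has moved by $O(\chi)$, so $c^t\to\ell(s_0)$. Also $y^t\to\ell(1)=Z(\ell(1))$. It therefore suffices to show that $Z(\ell(s))$ is constant on $[s_0,1]$.

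**Step 1: each agent has recently faced almost constant payoffs.** Fix $s\in(s_0,1)$ and let $i=\lceil Ns\rceil$. A share of agents bounded away from zero has rates in $[1/t,\eta_i]$, and the same holds for $[\eta_i,1]$. Since $\chi\to0$, it follows that $\eta_it\to\infty$ and $\eta_i\to0$.

Fix $R\ge1$, and consider the last $2^m$ steps before $t$, where $R\le\eta_i2^m<2R$. For this window $s_m\to s$. By Sec. S1, every limiting law for the window agrees with $\ell$ on $[0,s]$ and satisfies (S5) from position $s$ onward. Put $V=v(Z(\ell(s)))$. Lemma S1 shows that the average of $|v(y^{t'})-V|$ over the window tends to zero.

**Step 2: each agent is now a best responder.** Compare agent $i$ with a copy that starts the window at the same strategy but receives the constant gradient $V$. By nonexpansiveness, their final distance is at most

$$
\eta_i\sum_{t'}|v(y^{t'})-V|\to0.
$$

The copy's payoff never decreases, so (S1) bounds its final gap by $C/R+C\eta_i$. Since $R$ is arbitrary,

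$$
g\big(v(Z(\ell(s))),\,x^t_{\lceil Ns\rceil}\big)\to0.
$$

Integrate over $s$. Dominated convergence and weak convergence of $\dot\ell^t$ give

$$
\int_{s_0}^1g\big(v(Z(\ell(s))),\,\dot\ell(s)\big)\,ds=0. \tag{S7}
$$

**Step 3: the equilibrium does not change along the queue.** Fix $s\in(s_0,1]$. An action that is not a best response at $Z(\ell(s))$ is not one at $Z(\ell(s'))$ for $s'$ near $s$. By (S7), it is unused in some interval $(s-\theta,s)$. Hence $Z(\ell(s))$ is an equilibrium given $\ell(s')$ for every $s'$ in that interval, and so it equals $Z(\ell(s'))$. A continuous function that is constant immediately to the left of every point is constant. ∎

## S4. Proof of Theorem 3

By Theorem 1 and compactness, it suffices to show that the endpoint $Y=\ell(1)$ of every queue equilibrium is almost surely a Nash equilibrium.

Let $\mathcal F_s$ be the usual augmentation of the filtration generated by $\ell$. Let $Y(s)=\mathbb E[Y\mid\mathcal F_s]$ be the right-continuous martingale of forecasts. All four classes of games are affine, so at almost every $s$ only best responses at $Y(s)$ are used. Since $Y(s)\ge\ell(s)$, we have $|Y(s)-Y|\le C(1-s)$.

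The stopping times below are hitting times of closed sets by continuous adapted processes, and so they are predictable. For such a time $\theta$, the predictable stopping theorem gives $Y(\theta-)=\mathbb E[Y\mid\mathcal F_{\theta-}]$. An action used arbitrarily shortly before $\theta$ is a best response at $Y(\theta-)$. We set $Y(0-)=\mathbb EY$. All statements about paths hold almost surely.

### S4.1 Shapley's game

Label the actions by $\mathbb Z_6$, with one population even and the other odd, so that $v_a(y)=y_{a-1}$. Write $u$ for the uniform strategy.

**Step 1: forecasts lie on three segments.** We have the identity $\sum_aY_a(Y_{a-1}-Y_{a+1})=0$. The expectation of its $a$th term is

$$
\mathbb E\int_0^1\big(Y_{a-1}(s)-Y_{a+1}(s)\big)\,d\ell_a(s).
$$

The integrand is the expected advantage of $a$ over $a+2$, so it is nonnegative where $a$ is used. It must therefore vanish there. Consequently, where $a$ is used, the forecast for the other population lies on the segment

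$$
R_a=\{y_{a-1}=y_{a+1}\ge y_{a+3}\}.
$$

Each simplex contains three such segments. They leave $u$ at angles of $120^\circ$, and we call their union the tripod. Each population's forecast lies on its tripod for almost every $s$, and hence, by right-continuity and $Y(s)\to Y$, for all $s\le1$. A non-uniform forecast determines the action used by the other population.

**Step 2: at least one population ends uniform.** Suppose $Y^{\rm odd}\ne u$. Let $\sigma<1$ be the last position at which all odd actions have $\ell_a\le1/3$.

At any rational $s>\sigma$, some odd action already exceeds $1/3$. This confines $Y^{\rm odd}$ to two of the segments, with $u$ removed. An average that gave positive weight to both would lie off the tripod. So the segment containing $Y^{\rm odd}$ is known at $s$. The even population must use the corresponding action from then on, which means that $Y^{\rm even}$ is also known at $s$.

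If $Y^{\rm even}\ne u$, the odd population therefore uses a single action throughout $(\sigma,1]$. Only that action can finish above $1/3$. But a non-uniform point of the tripod has two coordinates above $1/3$. Hence $Y^{\rm even}=u$.

**Step 3: both populations end uniform.** Fix an even action $a$. Let $\theta$ be the first position at which both other even actions have reached $1/3$, or 1 if there is none.

On $\{\theta<1\}$ we have $Y^{\rm odd}\in R_a$. Indeed, if $Y^{\rm odd}\ne u$, then $Y^{\rm even}=u$, and so the even population uses only $a$ after $\theta$. However, another even action $a'$ is used arbitrarily shortly before $\theta$. Thus

$$
Y^{\rm odd}(\theta-)\in R_a\cap R_{a'}=\{u\}.
$$

Since $u$ is an endpoint of $R_a$, it follows that $Y^{\rm odd}=u$ on $\{\theta<1\}$.

If $Y^{\rm odd}\in R_a\setminus\{u\}$, Step 2 shows that the even population ends uniform and uses only $a$ near the end. This forces $\theta<1$, so the event has probability zero. Hence $Y^{\rm odd}=u$, and by symmetry $Y^{\rm even}=u$. ∎

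### S4.2 Jordan's game

Put $e_a=Y_a-1/2$. Label the actions by $\mathbb Z_6$ so that $a$ and $a+3$ belong to the same population, and $v_a(Y)-v_{a+3}(Y)=2e_{a-1}$. Note that $e_{a+3}=-e_a$.

Let $\tau_a$ be the first position at which $\ell_a=1/2$, or 1 if there is none. Call $a$ *exhausted* if $\tau_a<1$. If no action is exhausted, then $e=0$. By symmetry it suffices to work on the event $A$ that action 0 is exhausted first, allowing ties. We use two observations.

- **(i)** If $a$ is exhausted and $e_{a-1}>0$, then $e_a>0$. This is because its population uses only $a$ near the end.
- **(ii)** If $e_{a-1}\le0$ on $A\cap\{\tau_a<1\}$, then $e_{a-1}=0$ there. This event belongs to $\mathcal F_{\tau_a-}$, and on it $\mathbb E[e_{a-1}\mid\mathcal F_{\tau_a-}]\ge0$.

**Step 1: $e_5=0$ on $A$.** On $A$ we have $e_3\le0$. By (ii), $e_3=0$ whenever 4 is exhausted. So if $e_0>0$, action 4 is neither exhausted nor used near the end, and therefore $e_4<0$. Together with (i), this shows that $e_5>0$ implies $e_4<0$.

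Now suppose $\ell_5(s)>1/2$ at a rational $s$. Whether $A$ occurs is known by then, and on $A$ it is certain that $e_4<0$. So action 5 is never used again. By continuity of $\ell_5$, it cannot exceed $1/2$ at all. Thus $e_5\le0$, and (ii) gives $e_5=0$.

**Step 2: if $e_a=0$ on $A$, then $e_{a-1}=0$ on $A$.** Where $a$ is exhausted, (i) gives $e_{a-1}\le0$, and (ii) gives equality. The same argument applies where $a+3$ is exhausted. Elsewhere both actions are used arbitrarily late, so both are best responses at $Y$, and again $e_{a-1}=0$.

Applying Step 2 twice gives $e_5=e_4=e_3=0$, so $e=0$. ∎

### S4.3 Rock–paper–scissors

Index the actions by $\mathbb Z_3$. Against action $a$, action $a+1$ earns $w_a>0$, action $a-1$ earns $-\lambda_a<0$, and a tie earns zero. Define

$$
D_a(y)=v_a-v_{a+1}=-w_ay_a-\lambda_{a+1}y_{a+1}+(w_{a-1}+\lambda_{a-1})y_{a-1}.
$$

These linear functions sum to zero. We show that $D(Y)=0$.

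Let $m_a=\min(w_a,\lambda_{a+1})$, and put

$$
M_a(s)=D_a(\ell(s))-(1-s)m_a.
$$

Then $M_a(1)=D_a(Y)$, and $M_a$ can increase only when $a-1$ is used. Also $\sum_aM_a(s)=-(1-s)\sum_am_a$.

**Step 1: a cone of forecasts.** Define

$$
\varphi=D_1-\gamma D_2,\qquad \gamma=\frac{\max(\lambda_2-w_1,0)}{w_1+\lambda_1+w_2}.
$$

The coefficients of $\varphi$ satisfy $\varphi_1\le\varphi_2$ and $\varphi_1<0<\varphi_3$. So the process

$$
B(s)=\varphi(\ell(s))+(1-s)\varphi_1
$$

starts negative, never decreases, and ends at $\varphi(Y)$. It increases only when 2 or 3 is used.

In the plane $D_1+D_2+D_3=0$, let $Q_3=\{D_1\le\gamma D_2,\ D_2\ge0\}$. This closed convex cone contains no line. It contains $D(y)$ whenever 2 is a best response at $y$. Define $Q_1$ and $Q_2$, with their own processes $B$, by rotating the indices.

**Step 2: the forecast returns to the cone.** Let $\sigma<1$ be a predictable time with $M_3(\sigma)<0$ and $B(\sigma)\le0$. Let $\theta$ be the next zero of $M_3$, or 1 if there is none. We claim that $D(Y(\theta-))\in Q_3$.

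If $M_3(\theta)=0$, then 2 is used arbitrarily shortly before $\theta$, and the claim follows.

Otherwise $\theta=1$ and $M_3<0$ on $[\sigma,1]$. Consider a rational $s$ with $B(s)>0$ and $M_3(s)<0$. At such a position $\varphi(Y)>0$ is certain, so 2 is never used again. Then $D_3(Y)\le M_3(s)<0$ is certain, so 3 is never used again either. Hence $B$ stays constant after $s$. By continuity, $B$ cannot become positive on $[\sigma,1]$, and so $\varphi(Y)\le0$.

If $D_2(Y)<0$, then $D_1(Y)=-D_2(Y)-D_3(Y)>0$, which would make $\varphi(Y)$ positive. Thus $D_2(Y)\ge0$, proving the claim.

**Step 3: iteration.** Apply Step 2 and its rotations at $\sigma=0$, and take expectations. This gives $D(\mathbb EY)\in Q_1\cap Q_2\cap Q_3$. All three coordinates are then nonnegative and sum to zero, so $D(\mathbb EY)=0$.

Now suppose $D(Y(\sigma-))=0$ at a predictable time $\sigma<1$. Then $B(\sigma)\le\varphi(Y(\sigma-))=0$, and likewise for the rotated processes. Choose the index $a$ that minimizes $M_a(\sigma)$, and apply Step 2 to it. The vector $D(Y(\theta-))$ lies in $Q_a$ and has conditional mean zero. Since $Q_a$ contains no line, this vector is zero.

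The processes $M_a$ are Lipschitz, and $M_a(\sigma)\le-(1-\sigma)\sum_bm_b/3$. So $\theta-\sigma\ge\kappa(1-\sigma)$ for a constant $\kappa>0$. Repeating the argument produces times tending to 1 at which the forecast of $D$ vanishes. Hence $D(Y)=0$. ∎

### S4.4 Concave total payoff

The function $f(s)=\mathbb E\max_z\langle v(Y(s)),z\rangle$ is nondecreasing, by Jensen's inequality. The queue equilibrium condition gives $\int_0^1f=\mathbb E\langle v(Y),Y\rangle$. On the other hand, concavity gives

$$
f(s)\ge\langle v(\mathbb EY),\mathbb EY\rangle\ge\mathbb E\langle v(Y),Y\rangle.
$$

So equality holds for all $s\in(0,1)$. Letting $s\to1$ yields $\mathbb E\,g(v(Y),Y)=0$. ∎

## S5. Examples and counterexamples

**P-games.** Let $y$ and $y'$ be equilibria given $c$. Within each population, $\sum_av_a(y)(y_a-y_a')\ge0$, and the same holds with $y$ and $y'$ exchanged. Adding these inequalities contradicts the defining property unless $y=y'$.

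**Affine games.** For $s<1$, write $y=c+(1-s)z$ with $z\in X$. Then $v(y)=(1-s)(v(z)+h)$ for a constant vector $h$. Equilibria given $c$ thus correspond to Nash equilibria of $v+h$.

**The hypercycle.** Let $y$ and $y'$ be equilibria given $c$, ordered so that $\max_av_a(y)\ge\max_av_a(y')$. Put $d=y-y'$. If $d_a>0$, then $a$ is a best response at $y$, so $v_a(y)\ge v_a(y')$. This gives $d_{a-1}\ge\varepsilon d_a>0$. All coordinates of $d$ would then be positive, which is impossible because they sum to zero.

**Jordan's game with crowding.** Let $e_k$ be the frequency of heads in population $k$, minus $1/2$. The advantage of heads is $-2(e_{k-1}+\varepsilon e_k)$. For $\varepsilon>0$ this is a P-game. Otherwise a nonzero difference $d$ would satisfy $d_k(d_{k-1}+\varepsilon d_k)\le0$ for every $k$, and its signs would alternate around a ring of length three.

**Proof of Proposition 4.** The agents of each population remain identical, and (1) becomes

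$$
e_k\mapsto(1-\eta\varepsilon)e_k-\eta e_{k-1},
$$

clipped to $[-1/2,1/2]$. Put $\rho=\eta/(1-\eta\varepsilon)<1$. If all updated coordinates are nonnegative, then $e_k\ge\rho e_{k-1}\ge\rho^3e_k$, so all original coordinates were nonnegative. The same holds with signs reversed. Hence $e$ always has coordinates of both signs.

Let $e^\perp$ be the component of $e$ orthogonal to $(1,1,1)$. An unclipped step multiplies $|e^\perp|$ by

$$
|1-\eta\varepsilon-\eta\exp(2\pi\mathrm i/3)|\ge1+\eta(1/2-\varepsilon)>1.
$$

So clipping eventually occurs. After any clipped step, two coordinates differ by at least $1/2$, and so $|e^\perp|\ge1/(2\sqrt2)>1/3$. This bound therefore holds forever after. ∎

**Proof of Proposition 5.** Let $y^*$ be the center of the simplex, and put $e=y-y^*$. Define $v(y)$ by rotating $e$ within the plane of the simplex. The angle depends continuously on $|e|$, and it equals $0$ for $|e|\le1/10$ and $\pi$ for $|e|\ge1/5$.

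An interior equilibrium requires $v=0$, and hence $e=0$. On the boundary $v=-e$, so unused actions earn more than used ones. Thus $y^*$ is the only equilibrium.

While $|e^t|\le1/10$, the projection inequality gives $\eta_i\langle e^t,x_i^{t+1}-x_i^t\rangle\ge|x_i^{t+1}-x_i^t|^2$. Therefore

$$
|e^{t+1}|^2\ge|e^t|^2+\frac2N\sum_i\frac{|x_i^{t+1}-x_i^t|^2}{\eta_i}.
$$

Suppose a trajectory stayed in this ball forever, starting from a time with $e\ne0$. Its steps would tend to zero, so any limit point would be a rest point of (1) with $e\ne0$. At a rest point every agent uses only best responses, so this would be a second Nash equilibrium, a contradiction. ∎
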